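# A universal price of overfitting for Bregman divergence losses

Claude

*Autonomous unpublished manuscript*

## Abstract

A model overfits *benignly* when its training loss is below the noise level while its test loss is nearly optimal. Bartlett, Long, Lugosi and Tsigler showed that in linear regression this takes many more parameters than samples, and asked what happens for other losses. Lower bounds valid for all features and all training algorithms have since been proved for the square loss. We prove such a bound for Bregman divergence losses.

In particular, consider a linear softmax model with $p$ parameters whose expected training cross-entropy on $n$ samples is $\epsilon$ below the noise level. We show that its expected excess test loss is at least $\epsilon^2 n/(12(p+1))$. The bound makes no assumption on the features, the label distribution or the number of classes. It holds for dependent data, and it is tight up to the constant. We also show that the double descent peak of the logistic loss on random labels is present for every feature map, and we determine its least possible height up to a constant. The main proof starts from the decomposition that Das, Batra and Srivastava used for the law of robustness. We observe that it allows independently trained models to be added together.

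## 1 Introduction

Large models are often trained until their training loss is smaller than the best possible test loss, and they can still predict well. Bartlett, Long, Lugosi and Tsigler [3] characterized this phenomenon for minimum norm linear regression. They concluded that overparameterization is essential to it. They closed by asking about other losses, other estimators, misspecified models, and features without independent coordinates.

For the square loss, the necessity of overparameterization is now well understood. Suppose that there are $p$ features, $n$ samples, and noise of variance at least $\sigma^2$. Following Muthukumar et al. [21], Holzmüller [17] showed that interpolation costs excess test loss at least $\sigma^2n/(p+1-n)$ for every non-degenerate feature map. Ghosh and Belkin [14] showed that any algorithm with training loss at most $\tau\sigma^2$, where $\tau<1$, pays at least $\sigma^2(1-\sqrt\tau)^2\,n/p$. So the test loss has a universal *tail* of order $n/p$ and a universal *peak* at the interpolation threshold.

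Classifiers and language models, however, are trained and evaluated with the cross-entropy loss. To our knowledge, neither statement was known for this loss, even with two classes. This leaves a basic question open: can well-chosen features make overfitting benign for the cross-entropy loss with only $O(n)$ parameters?

### 1.1 Our contribution

We show that they cannot, and we determine the trade-off. A model is called *linear* for a Bregman divergence $D_\phi$ if $\nabla\phi$ of its prediction is affine in the parameters. For the cross-entropy loss, this says that the logits are affine in the parameters.

**Theorem 1.1 (Main theorem; informal, see Theorem 3.1).** *Consider any linear model with $p$ parameters and any training algorithm. If the expected training loss on $n$ samples is $\epsilon$ below the loss of the conditional expectation, then*
$$\text{expected excess test loss}\;\ge\;\frac{\eta\,\epsilon^2\,n}{12(p+1)}.$$
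*Here $\eta$ measures how light the tails of the label noise are. For the cross-entropy loss, $\eta=1$ for every distribution.*

This settles the necessity part of the question in [3] for Bregman losses with light-tailed noise. It does so for arbitrary estimators, arbitrary features and misspecified models at once. The bound is attained up to a constant for every number of classes (Proposition 4.3), and it has a version for kernels (Theorem 5.1). Our second result concerns the peak.

**Theorem 1.2 (informal, see Theorem 6.1).** *For the logistic loss with uniformly random binary labels, any features and any algorithm, a small expected training loss $\tau$ forces*
$$\text{expected test loss}\;\ge\;\frac{\log(1/\tau)}{128\left(\frac{p+1}{n}-\frac12+2\sqrt\tau\right)}.$$

As $\tau\to0$, the denominator vanishes at Cover's separability threshold $p\approx n/2$ [9]. Gaussian features attain the bound up to a constant.

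**Comparison to the square loss.** The proofs in [14, 17] write the excess loss as a quadratic form and whiten the features. The cross-entropy is comparable to a quadratic form when the logits are bounded, but the constants of the comparison depend on that bound. This is a real obstacle, since the logits diverge as the training loss goes to zero.

*Our proof technique.* Das, Batra and Srivastava [10] decompose a Bregman loss around the conditional expectation. One term is linear in the label noise, and the other is a bias term that does not involve the label. Their proof discards the bias term because it is non-negative. We use instead the fact that it is free of the label.

Train $m$ models on independent samples and add their parameter vectors. The linear terms add, and the bias terms cancel on normalizing over the label. We obtain a single model of essentially the same dimension. Its excess loss is at most $m$ times the original excess loss $r$, and it overfits all $mn$ samples by $\epsilon-(m-1)r$. A volume argument shows that such a model needs about $\epsilon mn$ parameters when $mr\approx\epsilon/2$. This gives the theorem.

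*Remark on loss classes.* The decomposition is needed: the bound fails for general convex losses under the same noise condition (Proposition 4.4). Some noise condition is needed too. With random labels, all scores in $[-1,1]$ have the same test *hinge* loss, so the hinge loss can be overfitted for free. Finally, linearity cannot be dropped. For continuous covariates on the line, $n$ narrow bumps with trainable positions fit any labels at negligible cost.

### 1.2 Related work

**Benign overfitting and double descent.** Recent work on regression treats norm-minimizing interpolants for more general norms [1, 4]. For classification, there are risk bounds [8] and precise asymptotics [11, 13, 20] for particular estimators and feature distributions. Haas et al. [15] show that overfitting estimators of moderate Sobolev norm are inconsistent for the square loss.

**Other theoretical works.** Laws of robustness [7, 10, 24] bound the Lipschitz constant of an overfitting model when the covariates are isoperimetric. They do not bound its test loss. When there are no covariates, Theorem 3.1 becomes an estimate on the Cramér transform of a random vector, closely related to the moment comparison of Latała and Nayar [19].

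Several of our tools have precedents. The sum of models is a reweighted product of experts [16]. The volume argument goes back to Blum and Kalai [6]. Section 6 starts from the leave-one-out count of support vectors [27].

## 2 Preliminaries

**Notation.** Logarithms are natural, and $t_+=\max(t,0)$. All maps are assumed measurable.

**Data.** Let $\Omega\subseteq\mathbb R^K$ be convex. For each covariate $x$, let $P(\cdot\mid x)$ be a distribution on $\Omega$ with mean $\mu(x)$, and write $\mathbb E_x$ for expectation over $Y\sim P(\cdot\mid x)$. The sample is $S=(X_i,Y_i)_{i=1}^n$. We assume only that, given $X_1,Y_1,\dots,Y_{i-1},X_i$, the label $Y_i$ has law $P(\cdot\mid X_i)$.

The *test distribution* $\mathcal D$ is the law of $(X_I,Y_I)$ for an independent uniform index $I$. For i.i.d. data it is the common law of the samples. In next-token prediction, $X_i$ is the text preceding the token $Y_i$, and the loss under $\mathcal D$ is the loss per token on an independent text.

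**Bregman divergence losses.** Let $\phi:\Omega\to\mathbb R$ be convex and differentiable on a set $U\subseteq\Omega$ of allowed predictions. For $y\in\Omega$ and $u\in U$, put
$$D_\phi(y,u)=\phi(y)-\phi(u)-\langle\nabla\phi(u),y-u\rangle\ge0 .$$
The choice $\phi(u)=\|u\|^2$ gives the square loss. The choice $\phi(u)=\sum_ku_k\log u_k$ on the simplex, with one-hot $y$, gives the cross-entropy $-\log\langle y,u\rangle$. We assume $\mu(x)\in U$, except that for the cross-entropy we also allow $\mu(x)$ to have zero coordinates and use the last formula. The *noise level* $\sigma_\phi^2=\mathbb E_{\mathcal D}D_\phi(Y,\mu(X))$ is assumed finite.

**Definition 2.1 (Linear model).** A family of $U$-valued predictors $(f_\theta)_{\theta\in T}$, with $T\subseteq\mathbb R^p$, is a *linear model* if there are maps $\Psi(x)\in\mathbb R^{K\times p}$ and $\psi_0(x)\in\mathbb R^K$ such that
$$\nabla\phi(f_\theta(x))=\Psi(x)\theta+\psi_0(x)$$
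up to a vector orthogonal to $\Omega-\Omega$. We also require $D_\phi(y,f_\theta(x))$ to be continuous in $\theta$.

These are the generalized linear models with their matching loss [18]. The main example is $f_\theta(x)=\operatorname{Softmax}(\Psi(x)\theta+\psi_0(x))$. It covers random features, an output layer trained on frozen features, and linearized networks. We do not assume that $\mu$ belongs to the model.

Our noise assumption is a conditional form of the central condition of van Erven et al. [26].

**Definition 2.2.** For $\eta>0$, the noise is *$\eta$-central* if, for all $x$ and all $u\in U$,
$$\mathbb E_x\exp\big(\eta\,[D_\phi(Y,\mu(x))-D_\phi(Y,u)]\big)\le1 .$$

### 2.1 Overfitting

As in [7, 10], overfitting is measured against the conditional expectation. Define the *gain* of $\theta$ at $(x,y)$ by
$$g_\theta(x,y)=D_\phi(y,\mu(x))-D_\phi(y,f_\theta(x)).$$
The *training gain* and the *excess test loss* are
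$$\hat\epsilon(\theta)=\frac1n\sum_{i=1}^ng_\theta(X_i,Y_i),\qquad r(\theta)=-\mathbb E_{\mathcal D}\,g_\theta\in[0,\infty].$$
An *estimator* is any $T$-valued random variable $\Theta$ defined jointly with $S$. It may be randomized, and it may use knowledge of the distribution. It *$\epsilon$-overfits* if its expected training loss is at most $\sigma_\phi^2-\epsilon$, that is, if $\mathbb E\hat\epsilon(\Theta)\ge\epsilon$.

## 3 Proof of the main theorem

**Theorem 3.1.** *Consider a linear model with $p$ parameters and $\eta$-central noise. For every $\lambda>0$,*
$$\mathbb E\sup_{\theta\in T}\big(\hat\epsilon(\theta)-\lambda r(\theta)\big)_+\le\frac{3(p+1)}{\eta\lambda n}.\tag{1}$$
*Consequently, for all $\epsilon>0$ and $\delta\in(0,1)$:*

1. *Every estimator that $\epsilon$-overfits has $\displaystyle\mathbb E\,r(\Theta)\ge\frac{\eta\epsilon^2n}{12(p+1)}$.*
2. *With probability at least $1-\delta$, every $\theta\in T$ with $\hat\epsilon(\theta)\ge\epsilon$ has $\displaystyle r(\theta)\ge\frac{\delta\eta\epsilon^2n}{12(p+1)}$.*

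Replacing $\phi$ by $\eta\phi$ multiplies $\hat\epsilon$ and $r$ by $\eta$. We therefore assume $\eta=1$ while proving (1), so that $\mathbb E_xe^{g_\theta}\le1$. Put $q=p+1$. The first lemma is the decomposition of [10], written for a linear model.

**Lemma 3.2 (Decomposition).** *There is a map $a(x,y)\in\mathbb R^q$ such that, for all $\theta\in T$,*
$$g_\theta(x,y)=\langle(\theta,1),a(x,y)\rangle-B_\theta(x),\qquad\text{where }B_\theta(x)=D_\phi(\mu(x),f_\theta(x)).$$

*Proof.* We suppress $x$. The definition of $D_\phi$ gives
$$D_\phi(y,f_\theta)-D_\phi(\mu,f_\theta)=\phi(y)-\phi(\mu)-\langle\Psi\theta+\psi_0,\,y-\mu\rangle .$$
So we may take
$$a=\Big(\Psi^{\top}(y-\mu),\;\langle\psi_0,y-\mu\rangle+D_\phi(y,\mu)-\phi(y)+\phi(\mu)\Big).\qquad\blacksquare$$

From now on we identify $\theta$ with $(\theta,1)\in\mathbb R^q$. We also adjoin the vector $0\in\mathbb R^q$ to $T$, with $g_0=B_0=0$. It represents the predictor $\mu$. For every $\theta$ in the enlarged set,
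$$g_\theta(x,y)=\langle\theta,a(x,y)\rangle-B_\theta(x),\qquad\mathbb E_xe^{g_\theta}\le1.\tag{2}$$
Note that $g_\theta$ is $\mathcal D$-integrable whenever $r(\theta)<\infty$.

The next lemma is the main step.

**Lemma 3.3 (Superposition).** *Let $\Theta$ be an estimator taking finitely many values, each with finite $r$. Put $\bar\epsilon=\mathbb E\hat\epsilon(\Theta)$ and $\bar r=\mathbb E\,r(\Theta)$. Let $(S_j,\Theta_j)_{j=1}^m$ be independent copies of $(S,\Theta)$. Let $W=\Theta_1+\dots+\Theta_m$, and let $Q$ be the convex hull of the range of $W$. Then there are functions $(h_w)_{w\in Q}$ for which the quantities*
$$H(w)=\sum_{j=1}^m\sum_{(x,y)\in S_j}h_w(x,y),\qquad R(w)=-\mathbb EH(w)$$
*satisfy the following.*

(a) *$H$ is concave on $Q$, it is bounded below on $Q$ by an integrable random variable, and $\mathbb Ee^{H(w)}=1$ for each $w$.*

(b) *$\mathbb EH(W)\ge mn\,(\bar\epsilon-(m-1)\bar r)$.*

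(c) *$\mathbb ER(W)\le m^2n\,\bar r$.*

*Proof.* Let $\nu$ be the law of $\Theta$, and let $\nu_{\min}$ be its smallest positive mass. Define
$$\rho(x,y)=\sum_\theta\nu(\theta)\,e^{g_\theta(x,y)},\qquad A_w(x)=\log\mathbb E_x\big[e^{\langle w,a\rangle}\rho^{1-m}\big],$$
$$h_w(x,y)=\langle w,a(x,y)\rangle-(m-1)\log\rho(x,y)-A_w(x).\tag{3}$$
The function $\log\rho$ lies between the minimum and the maximum of finitely many $g_\theta$, so it is integrable. By (2), $\mathbb E_{\mathcal D}\,\rho\le1$.

Let $w=\theta_1+\dots+\theta_m$, with each $\theta_j$ in the support of $\nu$. Then $\langle w,a\rangle=\sum_j(g_{\theta_j}+B_{\theta_j})$. The terms $B_{\theta_j}(x)$ do not depend on $y$, so they cancel in (3). This leaves
$$h_w=\sum_{j=1}^mg_{\theta_j}-(m-1)\log\rho-\log Z(x;\theta_1,\dots,\theta_m),\tag{4}$$
where
$$Z(x;\theta_1,\dots,\theta_m)=\mathbb E_x\Big[e^{g_{\theta_1}}\prod_{j=2}^m\frac{e^{g_{\theta_j}}}{\rho}\Big].$$
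We need two facts about $Z$. First, $0<Z\le\nu_{\min}^{1-m}$. Second, each ratio $e^{g_{\theta_j}}/\rho$ averages to $1$ over $\theta_j\sim\nu$. Hence, for all $x$ and $\theta_1$,
$$\mathbb E\,Z(x;\theta_1,\Theta_2,\dots,\Theta_m)=\mathbb E_xe^{g_{\theta_1}}\le1.\tag{5}$$

*Part (a).* By the first fact, $A_w(x)$ is finite on the range of $W$. It is convex in $w$ by Hölder's inequality, so it is finite on $Q$. Thus $h_w$ is concave in $w$, and $\mathbb E_xe^{h_w}=1$. Integrating out the labels one at a time, starting from the last, gives $\mathbb Ee^{H(w)}=1$. By (4), $h_w$ has an integrable lower bound at each of the finitely many points in the range of $W$. By concavity, the minimum of these bounds is a lower bound on all of $Q$.

*Parts (b) and (c).* Let $z=(X,Y)$ have law $\mathcal D$, and suppose that $(z,\Theta_1)$ is independent of $(\Theta_2,\dots,\Theta_m)$. Jensen's inequality gives $\mathbb E\log\rho(z)\le0$. Together with (5), it also gives $\mathbb E\log Z(X;\Theta_1,\dots,\Theta_m)\le0$. So (4) yields
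$$\mathbb E\,h_W(z)\ge\mathbb E\,g_{\Theta_1}(z)-(m-1)\bar r .$$
If $z$ is a uniformly chosen point of $S_1$, then $\mathbb Eg_{\Theta_1}(z)=\bar\epsilon$. Symmetry among the $S_j$ then gives (b). If $z$ is independent of everything else, then $\mathbb Eg_{\Theta_1}(z)=-\bar r$. Since $R(w)=-mn\,\mathbb E_{\mathcal D}h_w$, this gives (c). ∎

**Remark.** The weight $\rho$ depends on the law of the estimator, and not on the realized samples. So $(h_w)$ is a fixed family with $q$ parameters. The next lemma limits how much such a family can overfit.

**Lemma 3.4 (Capacity).** *Let $Q\subset\mathbb R^q$ be compact and convex. Let $H$ be a random function on $Q$ satisfying (a), and put $R=-\mathbb EH$. For every $Q$-valued random variable $W$ and every $\beta>0$,*
$$\mathbb E[H(W)-\beta R(W)]\le(1+\beta)\,q\log(1+1/\beta).$$

*Proof.* The function $R$ is convex, non-negative and bounded, so $F=H-\beta R$ is concave. Put $\alpha=\beta/(1+\beta)$. Integrals below are with respect to Lebesgue measure on the affine hull of $Q$.

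The map $w\mapsto(1-\alpha)W+\alpha w$ sends $Q$ into itself, with Jacobian at least $\alpha^q$. By concavity,
$$\int_Qe^{F}\;\ge\;\alpha^q\,e^{(1-\alpha)F(W)}\int_Qe^{\alpha F}.\tag{6}$$
Let $J=\int_Qe^{-\beta R}$. Jensen's inequality and (a) give $\mathbb E\log\int_Qe^F\le\log J$.

Now let $\pi$ be the probability measure on $Q$ with density $e^{-\beta R}/J$. Jensen's inequality for $\pi$ gives
$$\log\int_Qe^{\alpha F}\ge\log J+\int(\alpha F+\beta R)\,d\pi .$$
The last integral has mean zero, because $\alpha\,\mathbb EF=-\alpha(1+\beta)R=-\beta R$. Taking logarithms and expectations in (6), we obtain $(1-\alpha)\,\mathbb EF(W)\le q\log(1/\alpha)$. This is the claim. ∎

*Proof of Theorem 3.1.* First let $\Theta$ be as in Lemma 3.3. Choose an integer $m$ with $1\le m<1+\lambda$. Put $t=m/(1+\lambda)$ and $\beta=1/t-1$, so that $m-1+\beta m=\lambda$. Combining Lemmas 3.3 and 3.4 and dividing by $mn$ gives
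$$\bar\epsilon-\lambda\bar r\le\frac qn\cdot\frac{-\log(1-t)}{t^2(1+\lambda)} .\tag{7}$$
We now choose $m$ so that the last fraction is at most $3/\lambda$.

- If $\lambda\le2$, take $m=1$. The fraction equals $(1+\lambda)\log(1+1/\lambda)\le3/\lambda$.
- If $\lambda>2$, take $m=\lceil(1+\lambda)/2\rceil$, so that $t\in[1/2,5/6]$. The function $-\log(1-t)/t^2=1/t+1/2+t/3+\cdots$ is convex. Its values at the endpoints are $4\log2$ and $\frac{36}{25}\log6$, both less than $3$.

Thus $\bar\epsilon-\lambda\bar r\le3q/(\lambda n)$.

Let $T_0$ be a finite set of parameters with finite $r$. Apply this bound to the estimator that maximizes $\hat\epsilon-\lambda r$ over $T_0\cup\{0\}$. This proves (1) with $T_0$ in place of $T$, and monotone convergence extends it to countable sets. The set $\{(\theta,r(\theta)):r(\theta)<\infty\}$ has a countable dense subset. Since $\hat\epsilon$ is continuous, the supremum over that subset equals the supremum in (1). This proves (1).

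For part 1, take $\lambda=6q/(\eta\epsilon n)$. Then (1) gives $\epsilon-\lambda\,\mathbb Er(\Theta)\le\epsilon/2$, as required.

For part 2, take $\lambda=6q/(\delta\eta\epsilon n)$. By Markov's inequality, the supremum in (1) is less than $\epsilon/2$ with probability at least $1-\delta$. On that event, $\hat\epsilon(\theta)\ge\epsilon$ implies $r(\theta)\ge\epsilon/(2\lambda)$. ∎

## 4 Specializing the result to particular losses

The statements in this section are proved in Appendix A. For the cross-entropy loss, the noise level is the conditional entropy of the label, and the noise condition holds automatically.

**Corollary 4.1 (Price of overfitting for classification).** *For any number of classes, any data distribution and any linear softmax model with $p$ parameters, every estimator that $\epsilon$-overfits the cross-entropy loss has*
$$\mathbb E\,r(\Theta)\ge\frac{\epsilon^2n}{12(p+1)}.$$

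So overfitting by a fixed amount can be benign only if $p/n\to\infty$. To have excess loss $O(n^{-s})$ as well, one needs $p=\Omega(n^{1+s})$.

**Corollary 4.2 (Price of overfitting for regression).** *Let $\phi:\mathbb R^K\to\mathbb R$ be convex with an $L$-Lipschitz gradient. Suppose that $\mathbb E_xe^{\langle v,Y-\mu(x)\rangle}\le e^{\sigma^2\|v\|^2/2}$ for all $x$ and $v$. Then every estimator in a linear model that $\epsilon$-overfits has*
$$\mathbb E\,r(\Theta)\ge\frac{\epsilon^2n}{12L\sigma^2(p+1)}.$$

For the square loss with Gaussian noise, this recovers the bound of [14] up to a constant. Their theorem has a better constant and allows heavier noise tails.

**Proposition 4.3 (Tightness).** *Let $K\ge2$, $n,p\ge1$ and $0<\epsilon\le\min\{\frac18\log K,\frac p{16n}\}$. There are an i.i.d. $K$-class problem, a linear softmax model with $p$ parameters, and an estimator that $\epsilon$-overfits with $\mathbb E\,r(\Theta)\le8\epsilon^2n/p$.*

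Lemma 3.4 uses only concavity and the noise condition. One might hope that these two properties suffice for Theorem 3.1 as well. They do not.

**Proposition 4.4 (Convexity is not enough).** *For every integer $k\ge8$, there are a random variable $z$ and gains $g_\theta(z)$ with the following properties. The gains are concave in $\theta$ on a convex set of dimension $p\le k^2$, and $\mathbb Ee^{g_\theta}\le1$. With $n=1$, some estimator has training gain at least $\epsilon=(k/2-3)\log k$ and excess loss $r\le2\log k$. In particular, $rp/(\epsilon^2n)\to0$ as $k\to\infty$.*

## 5 Extension to kernels

With infinitely many features, the number of parameters is replaced by an effective dimension. Consider the cross-entropy loss with logits $\Psi(x)\theta$, where $\theta$ lies in a separable Hilbert space. Assume that $\Sigma=\mathbb E_{\mathcal D}\Psi(X)^*\Psi(X)$ has finite trace.

**Theorem 5.1.** *Suppose that $\Theta$ $\epsilon$-overfits, that $\mathbb E\|\Theta\|^2\le\Lambda$, and that $\mathbb E\,r(\Theta)\le r_0$, where $0<r_0\le\epsilon$. Then*
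$$r_0\ge\frac{\epsilon^2n}{4\log\det(I+2\Lambda\Sigma/r_0)}.$$

*Proof.* Suppose first that $\Theta$ takes finitely many values, and let $V$ be their span. Apply Lemma 3.3 in $V$. The extra coordinate of $W$ always equals $m$, so we suppress it.

There are finitely many labels, so (3) defines a smooth $h_w$ for every $w\in V$, and $\mathbb Ee^{H(w)}=1$. The Hessian of $-h_w$ is $\Psi^*C\Psi$, where $C\preceq I$ is the covariance of a one-hot vector. Hence $-\nabla^2H\preceq G$, where $G$ is the sum of $\Psi(x)^*\Psi(x)$ over all $mn$ points, compressed to $V$.

Fix $s>0$ and put $F(w)=H(w)-\|w-\mathbb EW\|^2/(2s)$. For $u\in V$,
$$F(W+u)\ge F(W)+\langle\nabla F(W),u\rangle-\tfrac12\langle u,(G+I/s)u\rangle .$$
Exponentiate and integrate over $u$. The linear term can only increase the resulting Gaussian integral. With $\pi=N(\mathbb EW,sI)$ on $V$, we get
$$\log\int e^H\,d\pi\ge F(W)-\tfrac12\log\det(I+sG).$$
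The left side has expectation at most $0$. We have $\mathbb E\|W-\mathbb EW\|^2\le m\,\mathbb E\|\Theta\|^2$. Concavity of $\log\det$ gives $\mathbb E\log\det(I+sG)\le\log\det(I+smn\Sigma)$. Lemma 3.3(b) now yields
$$\bar\epsilon-(m-1)\bar r\le\frac{\mathbb E\|\Theta\|^2}{2sn}+\frac{\log\det(I+smn\Sigma)}{2mn}.\tag{8}$$

A general $\Theta$ is an $L^2$ limit of estimators with finitely many values. The cross-entropy is Lipschitz in the logits, and $\mathbb E_{\mathcal D}\|\Psi(X)\|^2\le\operatorname{tr}\Sigma$. By the Cauchy–Schwarz inequality, $\bar\epsilon$ and $\bar r$ converge along this approximation. So (8) holds for $\Theta$.

Take $s=2\Lambda/(n\epsilon)$ and $m=\lceil\epsilon/(2r_0)\rceil$. Then $(m-1)r_0\le\epsilon/2$ and $\epsilon/(2r_0)\le m\le\epsilon/r_0$. Inequality (8) becomes
$$\frac\epsilon4\le\frac{r_0}{\epsilon n}\log\det(I+2\Lambda\Sigma/r_0).\qquad\blacksquare$$

**Remark.** Suppose that the $j$th eigenvalue of $\Sigma$ is $O(j^{-\alpha})$ for some $\alpha>1$. Then $\log\det(I+t\Sigma)=O(t^{1/\alpha})$, and the theorem gives $\Lambda=\Omega\big((\epsilon^2n)^\alpha r_0^{1-\alpha}\big)$. So an estimator with expected squared norm $O(n^\alpha)$ that overfits by a fixed amount is inconsistent. This is a cross-entropy counterpart of [15], and it needs no assumption on the eigenfunctions.

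## 6 Extension to the interpolation threshold

Theorem 3.1 describes the tail of the double descent curve. We now treat the peak by a separate argument.

In this section the samples are i.i.d. with labels in $\{\pm1\}$, and $\psi(x)\in\mathbb R^p$ is an arbitrary feature map. The loss is $\ell(Y\langle\theta,\psi(X)\rangle)$, where $\ell(s)=\log(1+e^{-s})$. Put $\zeta(x)=\min_yP(y\mid x)$, and let $b=\mathbb E\zeta(X)\le\frac12$ be the Bayes error.

**Theorem 6.1.** *Let $0<\tau\le b^2/64$. If an estimator has expected training loss at most $\tau$ and expected test loss $\mathcal L<\infty$, then*
$$\mathcal L\cdot\Big(\frac{p+1}n-b+2\sqrt\tau\Big)\ge\frac{b^2\log(1/\tau)}{32}.$$

The proof counts tight terms in an auxiliary convex program. At most $p$ terms can be tight. The label noise makes about $bn$ of them tight, and a small test loss forces many more.

*Proof.* **Step 1: passing to the hinge loss.** Put $\gamma=\frac12\log(1/\tau)$, so that $\gamma>2$. The weighted AM–GM inequality gives $1+e^{-s}\ge(e^{-s}/t)^t$ for $t\in(0,1)$. Taking $t=e^{-\gamma}$, we get $\ell(s)\ge e^{-\gamma}(\gamma-s)_+$. Therefore $\vartheta=\Theta/\gamma$ satisfies
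$$\mathbb E\,\frac1n\sum_i\big(1-Y_i\langle\vartheta,\psi(X_i)\rangle\big)_+\le\xi:=\frac{\sqrt\tau}2 .$$
Let $X_1',X_2',\dots$ be fresh i.i.d. covariates with density $\zeta/b$ with respect to the law of $X$. Since $\mathbb E_x\ell(Yv)\ge\zeta(x)|v|$ for every real $v$,
$$\mathbb E\,|\langle\vartheta,\psi(X_j')\rangle|\le M:=\frac{\mathcal L}{\gamma b}.$$
Put $\omega=8\xi/b\le\frac12$ and $N=\lfloor nb/(8M)\rfloor$. Then $\omega NM\le n\xi$.

**Step 2: the program.** Fix $\kappa\in(0,\frac12)$. Draw $c_i$ uniformly from $[1-\kappa,1]$ and $u_j$ uniformly from $[0,\kappa]$, all independently. For $k\le n$ and $l\le N$, let $\mathsf P(k,l)$ be the problem of minimizing
$$\kappa\|\theta\|^2+\sum_{i\le k}\big(c_i-Y_i\langle\theta,\psi(X_i)\rangle\big)_++\omega\sum_{j\le l}\big|u_j-\langle\theta,\psi(X_j')\rangle\big|$$
over $\theta\in\mathbb R^p$. The minimizer is unique. Call a term *tight* if the affine function inside it vanishes at the minimizer.

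A linear dependence among the feature vectors of tight terms forces a linear relation among the corresponding $c_i$ and $u_j$. For each set of terms, this has probability zero. So almost surely the tight feature vectors are linearly independent, and at most $p$ terms are tight. For the same reason, the subgradient multipliers $\alpha_i\in[0,1]$ and $\beta_j\in[-\omega,\omega]$ in the optimality condition
$$2\kappa\theta=\sum_i\alpha_iY_i\psi(X_i)+\sum_j\beta_j\psi(X_j')$$
are unique.

Taking the inner product of this condition with $\theta$ shows that the optimal value is
$$\mathrm{OPT}=\sum_i\alpha_ic_i+\sum_j\beta_ju_j-\kappa\|\theta\|^2 .$$
Since $\kappa\|\theta\|^2\le\mathrm{OPT}$, we get $(1-\kappa)\sum_i\alpha_i\le2\,\mathrm{OPT}+\omega N\kappa$.

Comparison with $\theta=0$ shows that $\mathrm{OPT}\le n+N$. Comparison with $\vartheta$ and the reverse Fatou lemma then give $\limsup_{\kappa\to0}\mathbb E\,\mathrm{OPT}\le n\xi+\omega NM\le2n\xi$. Hence, in every program $\mathsf P(k,l)$,
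$$\mathbb E\sum_i\alpha_i\le4n\xi+o(1)\qquad(\kappa\to0).\tag{9}$$

**Step 3: many hinge terms are tight.** Consider $\mathsf P(n-1,N)$, and let $\theta^-$ be the minimizer after the $i$th hinge term is deleted. It is independent of $(X_i,Y_i)$. So $Y_i\langle\theta^-,\psi(X_i)\rangle\le0$ with probability at least $b$.

On this event, the full minimizer satisfies $Y_i\langle\theta,\psi(X_i)\rangle\le c_i$. Otherwise it would be a local minimizer of the reduced problem, and hence equal to $\theta^-$. So the term is tight or $\alpha_i=1$. By (9), the expected number of tight hinge terms is at least $(n-1)b-4n\xi-o(1)$.

**Step 4: half of the absolute value terms are tight.** Suppose $N\ge1$, and let $F$ be the objective of $\mathsf P(n-1,N-1)$. Add to $F$ one hinge term with covariate $x$, label $y$ and margin $c_n$. Let $\alpha(x,y)$ be its multiplier, and let $v_y$ be the value of $\langle\theta,\psi(x)\rangle$ at the new minimizer. Define the convex function
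$$F_x(v)=\min\{F(\theta):\langle\theta,\psi(x)\rangle=v\}.$$
The optimality condition shows that $y\,\alpha(x,y)$ is a subgradient of $F_x$ at $v_y$.

Suppose that $\alpha(x,1)<\omega$ and $\alpha(x,-1)<\omega$. Both multipliers are less than $1$, so
$$v_{-1}\le-c_n<u_N<c_n\le v_1 .$$
By monotonicity, $F_x$ has a subgradient in $(-\omega,\omega)$ at $u_N$. So $u_N$ minimizes $F_x(v)+\omega|u_N-v|$. In other words, if $X_N'=x$, then the last absolute value term of $\mathsf P(n-1,N)$ is tight.

The probability that this term is not tight is therefore at most
$$\frac1b\,\mathbb E\Big[\zeta(X_n)\sum_{y=\pm1}\mathbf 1\{\alpha(X_n,y)\ge\omega\}\Big]\le\frac{\mathbb P[\alpha(X_n,Y_n)\ge\omega]}b\le\frac{4\xi+o(1)}{b\omega}=\frac12+o(1).$$
The second inequality uses Markov's inequality, the bound (9) for $\mathsf P(n,N-1)$, and the exchangeability of its hinge terms. The absolute value terms are exchangeable as well, so the expected number of tight ones is at least $N/2-o(1)$.

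**Step 5: counting.** At most $p$ terms of $\mathsf P(n-1,N)$ are tight. Letting $\kappa\to0$, we get
$$p\ge(n-1)b-4n\xi+\frac N2\ge nb-2n\sqrt\tau+\frac{nb}{16M}-1 .$$
Substituting $M=\mathcal L/(\gamma b)$ completes the proof. ∎

**Remark (tightness).** Take uniformly random labels, standard Gaussian features, and $p/n\to\frac12+\Delta$ with $\Delta\in(0,1]$. Gardner's formula [12], proved in [23, 25], states that the best margin of a unit vector converges in probability to the solution $t$ of
$$\mathbb E(t+G)_+^2=\tfrac12+\Delta,\qquad G\sim N(0,1).$$
The left side is at most $\frac12+0.8t+t^2$, so $t>\Delta/2$. Output a unit vector of margin at least $\Delta/2$, multiplied by $2\log(2/\tau)/\Delta$, or output $0$ if none exists. The expected training loss is at most $\tau/2+o(1)$, and the test loss is at most $\log2+\log(2/\tau)/\Delta$.

So for $\tau\le\Delta^2/256$ and large $n$, the least expected test loss over all features and algorithms is of order $\log(1/\tau)/\Delta$.

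## 7 Discussion

The $n/p$ price of overfitting, known for the square loss, extends to Bregman losses with light-tailed noise. For the cross-entropy it holds with no distributional assumption. We leave three questions open.

1. The best constant in Corollary 4.1 lies between $1/12$ and $1/2$. The upper bound comes from the proof of Proposition 4.3 as $K$ and $p/n$ tend to infinity. Is $1/2$ correct?
2. For random labels, Theorem 6.1 places the peak at the true separability threshold. For informative labels, that threshold depends on the features and can exceed $bn$. Our bound then need not diverge at it. What is the right universal statement in this case?
3. Which nonlinear models obey the same trade-off? The example of narrow bumps shows that some restriction is necessary.

## Appendix A: Proofs for Section 4

*Proof of Corollary 4.1.* For any probability vector $u$ with positive entries,
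$$\mathbb E_x\,e^{D_\phi(Y,\mu(x))-D_\phi(Y,u)}=\sum_{k:\,\mu_k(x)>0}\mu_k(x)\,\frac{u_k}{\mu_k(x)}\le1 .$$
So the noise is $1$-central, and Theorem 3.1 applies. ∎

*Proof of Corollary 4.2.* Put $v=\nabla\phi(u)-\nabla\phi(\mu)$. Then
$$D_\phi(y,\mu)-D_\phi(y,u)=\langle v,y-\mu\rangle-D_\phi(\mu,u).$$
A convex function on $\mathbb R^K$ with an $L$-Lipschitz gradient satisfies $D_\phi(\mu,u)\ge\|v\|^2/(2L)$ [22, Theorem 2.1.5]. The expectation in Definition 2.2 is therefore at most $\exp\big(\frac12\|v\|^2(\eta^2\sigma^2-\eta/L)\big)$. This equals $1$ for $\eta=1/(L\sigma^2)$. ∎

*Proof of Proposition 4.3.* Let $X$ be uniform on $\{\pm1\}^{K\times p}$, let the label be uniform and independent of $X$, and use the logits $X\theta$. Then
$$g_\theta(X,Y)=\langle X^\top Y,\theta\rangle-\log\Big(\frac1K\sum_{k}e^{(X\theta)_k}\Big).$$
Jensen's inequality and the bound $\cosh s\le e^{s^2/2}$ give $r(\theta)\le\|\theta\|^2/2$.

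Let $b_i=X_i^\top Y_i$ be the row of $X_i$ selected by the label. Put $t=4\epsilon$ and $\Theta=\frac tp\sum_ib_i$. Then
$$\mathbb E\,r(\Theta)\le\kappa:=\frac{t^2n}{2p}=\frac{8\epsilon^2n}p .$$
We have $\mathbb E\langle b_i,\Theta\rangle=t$ and $\mathbb Ee^{\langle b_i,\Theta\rangle}\le e^{t+\kappa}$. Every other row $b'$ of $X_i$ is independent of $\Theta$ and satisfies $\mathbb Ee^{\langle b',\Theta\rangle}\le e^\kappa$. By Jensen's inequality,
$$\mathbb E\hat\epsilon(\Theta)\ge t-\kappa-\log\Big(1+\frac{e^t-1}K\Big).$$
The logarithm vanishes at $t=0$. For $t\le\frac12\log K$, its derivative is at most $\sqrt K/(K-1+\sqrt K)<0.6$. Also $\kappa\le t/8$, because $t\le p/(4n)$. Hence $\mathbb E\hat\epsilon(\Theta)\ge t/4=\epsilon$. ∎

*Proof of Proposition 4.4.* Let $z$ be uniform on the unit sphere of $\mathbb R^k$, and let $\theta$ range over positive definite matrices of trace one. Put
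$$\chi_\theta(z)=\frac k{z^\top\theta^{-1}z}=k\min_{\langle u,z\rangle=1}u^\top\theta u,\qquad g_\theta=\tfrac12(\chi_\theta-4)\log k .$$
The second expression for $\chi_\theta$ shows that it is concave in $\theta$ and lies in $(0,k]$. The formula for the volume of an ellipsoid and the AM–GM inequality give
$$\mathbb E\chi_\theta^{k/2}=k^{k/2}\sqrt{\det\theta}\le1 .$$
Since $(\log s)/s$ decreases for $s\ge3$, we have $k^{s/2}\le k^{3/2}+s^{k/2}$ for $s\in(0,k]$. So $\mathbb Ee^{g_\theta}\le(k^{3/2}+1)/k^2\le1$.

Every $\theta$ has $r(\theta)=-\mathbb Eg_\theta\le2\log k$. The estimator $\Theta=(1-1/k)zz^\top+I/k^2$ has $\chi_\Theta(z)\ge k-1$, so its gain is at least $(k/2-3)\log k$. ∎
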